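\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\ba}{\boldsymbol a}\newcommand{\bb}{\boldsymbol b}\newcommand{\bc}{\boldsymbol c}
\newcommand{\bv}{\boldsymbol v}\newcommand{\bw}{\boldsymbol w}\newcommand{\bu}{\boldsymbol u}
\newcommand{\ve}{\boldsymbol e}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bG}{\mathbf G}\newcommand{\bI}{\mathbf I}\newcommand{\bK}{\mathbf K}
\newcommand{\bS}{\mathbf S}\newcommand{\bV}{\mathbf V}\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}\newcommand{\bZ}{\mathbf Z}\newcommand{\bF}{\mathbf F}
\newcommand{\tY}{\mathcal Y}\newcommand{\tT}{\mathcal T}\newcommand{\tE}{\mathcal E}
\newcommand{\tR}{\mathcal R}\newcommand{\tZ}{\mathcal Z}\newcommand{\tW}{\mathcal W}
\newcommand{\diag}{\operatorname{diag}}\newcommand{\blkdiag}{\operatorname{blkdiag}}

\title{A Damped Gauss-Newton Algorithm for CANDECOMP/PARAFAC with Iteration Count Logarithmic in the Collinearity of Full-Rank Factors}
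\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for the CANDECOMP/PARAFAC (CP) decomposition slow down when the components are nearly collinear. Fast implementations of the damped Gauss-Newton (dGN) algorithm reduce the cost of an iteration, but not the number of iterations. We propose a dGN algorithm that scales the damping differently and moves the factors along a curve given by a matrix binomial series. Along this curve the relative error of the Gauss-Newton model has a bound that does not depend on the factors. For real tensors of order $N\ge3$ whose rank-$R$ factors have full column rank, we prove convergence to accuracy $\varepsilon$ in $O(\log\kappa+\log(1/\varepsilon))$ iterations, where $\kappa$ accounts for both collinearity and differences in magnitude. The starting point must lie in a neighborhood whose relative radius is bounded below in terms of $N$ and $R$ alone. The noise may be as large as $c\lambda_{\min}\nu^3$, where $\lambda_{\min}$ is the smallest magnitude, $\nu$ is the smallest singular value of the normalized factors, and $c$ depends only on $N$. This level is optimal in the worst case, and the limit is the unique best rank-$R$ approximation. If the Frobenius norm of the noise is smaller by a power of $R$, no starting point is needed. An iteration still inverts only one $NR^2\times NR^2$ matrix and some $R\times R$ matrices.
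\end{abstract}

\section{Introduction}

Near collinearity of the components in some modes (a bottleneck) or in all modes (a swamp) is a long-standing obstacle to computing the CP decomposition \cite{MB,CLA}. Large differences in magnitude are another \cite{Paatero}. The damped Gauss-Newton (dGN), or Levenberg-Marquardt (LM), algorithm is the usual remedy. Phan, Tichavsk\'y and Cichocki \cite{PTC} made it affordable by reducing its linear system to one of size $NR^2$. Their fLM algorithm is nevertheless still affected by swamps. On their fourth-order rank-10 benchmark it took 21 iterations at collinearity parameter $0.9$ and 384 iterations at $0.1$.

In a swamp the good approximations form a narrow curved valley in the space of factors, and a straight step soon leaves the valley. We construct an explicit curved step that does not. Along it, the velocity of the model tensor changes only by multiplication in each mode with a matrix close to the identity. Hence all the cancellations among components that occur in the Gauss-Newton direction persist along the whole step.

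This gives a monotone dGN algorithm with essentially the cost per iteration of fLM. For factors of full column rank, small noise and a suitable starting point, its iteration count depends only logarithmically on the collinearity and the magnitudes (Theorem~\ref{thm:main}). No incoherence and no particular pattern of collinearity is assumed. From an arbitrary starting point we prove an iteration bound for approximate stationarity only (Theorem~\ref{thm:any}). Under a stronger assumption on the noise we also construct a suitable starting point (Theorem~\ref{thm:init}). All results are in exact arithmetic.

Section~\ref{sec:not} fixes notation and Section~\ref{sec:alg} reviews earlier work. The algorithm is stated and analyzed in Section~\ref{sec:main}. Section~\ref{sec:glob} treats global optimality and initialization, Section~\ref{sec:ex} examines a swamp, and Section~\ref{sec:con} concludes. Longer auxiliary proofs are in the appendices.

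\section{Tensor notation and CP model}\label{sec:not}

Tensors are real and of order $N\ge3$. The symbols $\circ$, $\otimes$, $\circledast$ and $\dagger$ denote the outer, Kronecker and Hadamard products and the pseudo-inverse. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the operator norm for matrices and linear maps. \emph{The constants $c$, $C$ and those implied by $O(\cdot)$ depend only on $N$.} The value of $C$ may change from line to line.

\begin{definition}[Points]
A point $p=(\lambda;\bA^{(1)},\dots,\bA^{(N)})$ consists of positive weights $\lambda\in\mathbb R^R$ and matrices $\bA^{(n)}\in\mathbb R^{I_n\times R}$ of full column rank with unit columns $\ba^{(n)}_r$. We write
\[
\tT(p)=\sum_{r=1}^R\lambda_r\,\ba_r^{(1)}\circ\cdots\circ\ba_r^{(N)},\qquad
\theta(p)=(\log\lambda;\bA^{(1)},\dots,\bA^{(N)}),
\]
and $\Lambda=\diag(\lambda)$, $\nu_n=\sigma_{\min}(\bA^{(n)})\in(0,1]$, $\nu=\min_n\nu_n$.
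\end{definition}

Changes of the weights are measured relative to the weights, and changes of the columns relative to $\nu_n$. For $x=(\alpha;\bV^{(1)},\dots,\bV^{(N)})$ put
\[
\|x\|_p^2=\|\alpha\|^2+\sum_n\nu_n^{-2}\|\bV^{(n)}\|_F^2,\qquad D(p,q)=\|\theta(q)-\theta(p)\|_p .
\]
Since $|\nu_n(q)/\nu_n(p)-1|\le D(p,q)$, the norms at nearby points agree up to a factor $1+O(D(p,q))$. For small distances, $D$ is therefore symmetric and satisfies the triangle inequality up to constant factors.

\begin{definition}[Steps and the Jacobian]
We call $x$ a step at $p$ if each column $\bv_r^{(n)}$ is orthogonal to $\ba_r^{(n)}$. The differential of $\tT$ maps a step to
\[
J_px=\sum_r\lambda_r\Big(\alpha_r\,\ba_r^{(1)}\circ\cdots\circ\ba_r^{(N)}+\sum_n\ba_r^{(1)}\circ\cdots\circ\bv_r^{(n)}\circ\cdots\circ\ba_r^{(N)}\Big).
\]
The adjoint and the singular values of $J_p$ refer to $\|\cdot\|_p$. Let $P_p$ be the orthogonal projector onto its range, $s(p)$ its smallest singular value, and $\kappa(p)=\|\lambda\|/s(p)$. Let $d(p)$ be the number of intervals $[2^i,2^{i+1})$, $i\in\mathbb Z$, that contain a singular value of $J_p$.
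\end{definition}

\begin{lemma}\label{lem:s}
At every point,
\[
s_0:=\frac{\lambda_{\min}\nu^3}{\sqrt{N+9}}\le s\le\|J_p\|\le\|\lambda\|,\qquad
d\le\min\{(N+1)R^2,\ 2+\log_2\kappa\}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:s}. In particular $\kappa\le C\sqrt R\,(\lambda_{\max}/\lambda_{\min})\nu^{-3}$.

Noise matters only through its correlation with tensors of low rank. We measure it by
\[
\|\tE\|_*=\sup\{\langle\tE,\tZ\rangle:\ \|\tZ\|=1,\ \operatorname{rank}\tZ\le2NR\}.
\]
Tensors in the range of $J_p$ have rank at most $NR$, so $\|P_p\tE\|\le\|\tE\|_*\le\|\tE\|$.

\section{CP algorithms}\label{sec:alg}

Alternating least squares converges linearly near a nondegenerate solution \cite{Usch}, but slowly in swamps. The dGN algorithm \cite{Paatero} updates all factors at once by adding the solution of a damped linear least squares problem. Its approximate Hessian has the form \cite{PTC}
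\begin{equation}\label{eq:H}
\mathbf H=\bG+\bZ\bK\bZ^T,\quad
\bG=\blkdiag(\Gamma^{(n)}\otimes\bI_{I_n}),\quad
\bZ=\blkdiag(\bI_R\otimes\bA^{(n)}).
\end{equation}
Here $\Gamma^{(n)}=\circledast_{k\ne n}\bA^{(k)T}\bA^{(k)}$, and $\bK$ is an explicit $NR^2\times NR^2$ matrix formed from the Gram matrices. Later work lowered the cost of an iteration by iterative solvers \cite{SVD,SMYS} or used the full Hessian \cite{TBAG}.

Breiding and Vannieuwenhoven \cite{BV} proved local convergence of Riemannian Gauss-Newton methods, with constants that depend on the condition number of the decomposition. Guarantees for alternating rank-one updates assume incoherent factors \cite{AGJ}. The generalized eigenvalue method \cite{LRA} tolerates inverse polynomial noise \cite{BCMV}, but does not return the least squares solution. Evert and De Lathauwer \cite{EDL} proved that a best approximation exists within a radius given by eigenvalue gaps of subpencils. We know of no earlier iteration bound for the least squares CP problem that is logarithmic in the collinearity, on a neighborhood whose relative size does not depend on it.

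Several ideas used below come from elsewhere. Curvature that is due only to the parametrization was isolated by Bates and Watts \cite{BW}, and geodesic acceleration \cite{TS} corrects LM steps for it to second order. Multiplicative updates are standard in source separation \cite{CL}, and tensors with full-rank factors have been studied as a homogeneous space \cite{Jac}. Inequality (\ref{eq:cone}) below is a form of the tangential cone condition, under which Hanke \cite{Hanke} analyzed LM for ill-posed problems. The first stage of our proof follows the pattern of such analyses. What is new is an update for which this condition holds at every point of the CP model, with a constant depending only on $N$.

\section{Damped Gauss-Newton algorithm with curved steps}\label{sec:main}

Let $x$ be a step at $p$ with $\|x\|_p\le1/4$. With $\Omega=\diag(\alpha)$ and $\bF^{(n)}=\bA^{(n)\dagger}\bV^{(n)}$, define
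\begin{equation}\label{eq:upd}
\boxed{\begin{gathered}
\lambda_r\leftarrow\lambda_r(1+\alpha_r),\qquad
\bA^{(n)}\leftarrow\bA^{(n)}+\sum_{j=1}^m\bB_j^{(n)},\\
\bB_1^{(n)}=\bV^{(n)},\qquad
\bB_{j+1}^{(n)}=\frac1{j+1}\,\bB_j^{(n)}\big(\bF^{(n)}-j\Omega\big).
\end{gathered}}
\end{equation}
Then normalize the columns and absorb their norms into the weights. We denote the result by $p\oplus_mx$. The choice $m=1$ is a straight step. Since $\|\bF^{(n)}\|$ and $\|\Omega\|$ are at most $\|x\|_p$,
\begin{equation}\label{eq:Bj}
\|\bB_j^{(n)}\|_F\le\nu_n\|x\|_p^j .
\end{equation}
Thus $m=\infty$ is allowed, and full column rank is preserved.

\medskip
\noindent\textbf{Algorithm 1 (curved LM).} Given a tensor $\tY$ and a point $p=p_0$, set $\mu=\mu_0=\|\lambda(p_0)\|^2$ and repeat:
\begin{enumerate}
\item With $\tR=\tY-\tT(p)$, find the step $x$ that minimizes $\|\tR-J_px\|^2+\mu\|x\|_p^2$.
\item If $\|x\|_p>1/4$, set $\rho=0$. If $x=0$, set $p'=p$ and $\rho=1$. Otherwise take the least $m\ge1$ with $\|\lambda\|\,\|x\|_p^m\le\|J_px\|$, and set
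\[
p'=p\oplus_mx,\qquad
\rho=\frac{\|\tR\|^2-\|\tY-\tT(p')\|^2}{\|J_px\|^2+2\mu\|x\|_p^2}.
\]
\item If $\rho>0$, set $p\leftarrow p'$ and $\mu\leftarrow\mu\max\{1/3,\,1-(2\rho-1)^3\}$. Otherwise set $\mu\leftarrow2\mu$.
\end{enumerate}
\medskip

Step 3 is Nielsen's rule \cite{Nielsen}, with doubling after a rejection as in \cite{PTC}. We write $p_k$ and $\mu_k$ for the values after $k$ iterations.

\begin{theorem}[Logarithmic iteration count]\label{thm:main}
There are $c,C>0$, depending only on $N$, with the following property. Let $\tY=\tT(p_\star)+\tE$ and $\delta=\|\tE\|_*$, and let $s,s_0,\kappa,d$ be evaluated at the point $p_\star$. Suppose that
\[
\delta\le c\,s\qquad\text{and}\qquad D(p_0,p_\star)\le c/d .
\]
\begin{enumerate}
\item[(a)] Every step of Algorithm 1 is accepted. The iterates converge to a local minimizer $\hat p$ of $\|\tY-\tT(p)\|$ that does not depend on $p_0$. For $0<\varepsilon\le1$ and
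\[
k\ge C\log(2\kappa)+\log_2(1/\varepsilon)
\]
we have $D(p_k,\hat p)\le\varepsilon$ and $\|\tT(p_k)-\tT(\hat p)\|\le\varepsilon s$.
\item[(b)] The limit satisfies $\|\tT(\hat p)-\tT(p_\star)\|\le2\delta$ and
\[
\big\|\theta(\hat p)-\theta(p_\star)-J_{p_\star}^\dagger\tE\big\|_{p_\star}\le C(\delta/s)^2 .
\]
\item[(c)] If $\delta\le c\,s_0$, then $\tT(\hat p)$ is the unique best approximation of $\tY$ among all tensors of rank at most $R$.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:s}, the radius $c/d$ is at least $c/((N+1)R^2)$, whatever the collinearity and the magnitudes. To prove the theorem we first bound the error of the linear model along (\ref{eq:upd}), and then the gain ratio $\rho$.

\subsection{Accuracy of the linear model}

\begin{theorem}[Uniform cone inequality]\label{thm:cone}
Let $x$ be a step at $p$ with $\|x\|_p\le1/4$. Let $p'=p\oplus_mx$, where either $m=\infty$ or $\|\lambda\|\,\|x\|_p^m\le\|J_px\|$. Then
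\begin{align}
\|\tT(p')-\tT(p)-J_px\|&\le C\,\|x\|_p\,\|J_px\|,\label{eq:cone}\\
\|\theta(p')-\theta(p)-x\|_p&\le C\,\|x\|_p^2 .\label{eq:retr}
\end{align}
\end{theorem}

\begin{proof}
For each mode define $I_n\times I_n$ matrices by the linear differential equation
\[
\dot\bS_n(\tau)=\bS_n(\tau)\,\bV^{(n)}(\bI+\tau\Omega)^{-1}\bA^{(n)\dagger},\qquad\bS_n(0)=\bI .
\]
They are analytic for $|\tau|<4$. On $[0,1]$ the coefficient has norm at most $\frac43\|x\|_p$, so $\|\bS_n(\tau)-\bI\|\le2\|x\|_p$. Put $\bA^{(n)}(\tau)=\bS_n(\tau)\bA^{(n)}$. Dropping the index $n$,
\begin{equation}\label{eq:ode}
\dot\bA(\tau)(\bI+\tau\Omega)=\bS(\tau)\bV .
\end{equation}
A second differentiation gives $\ddot\bA(\bI+\tau\Omega)=\dot\bA(\bF-\Omega)$. Comparing powers of $\tau$ shows that the Taylor coefficients of $\bA(\tau)$ are the $\bB_j$ of (\ref{eq:upd}). Hence
\[
\tT(\tau)=\sum_r\lambda_r(1+\tau\alpha_r)\,\ba_r^{(1)}(\tau)\circ\cdots\circ\ba_r^{(N)}(\tau)
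\]
joins $\tT(p)$ to $\tT(p\oplus_\infty x)$. By (\ref{eq:ode}), $(1+\tau\alpha_r)\dot\ba_r^{(n)}(\tau)=\bS_n(\tau)\bv_r^{(n)}$. The product rule therefore gives the exact identity
\[
\dot\tT(\tau)=(J_px)\times_1\bS_1(\tau)\times_2\cdots\times_N\bS_N(\tau).
\]
The right side differs from $J_px$ by at most $((1+2\|x\|_p)^N-1)\|J_px\|$. Integration proves (\ref{eq:cone}) for $m=\infty$.

By (\ref{eq:Bj}), truncation changes each factor by at most $2\|x\|_p^{m+1}$ in Frobenius norm. It changes the tensor by at most $C\|\lambda\|\,\|x\|_p^{m+1}\le C\|x\|_p\|J_px\|$.

For (\ref{eq:retr}), the terms with $j\ge2$ have total Frobenius norm at most $2\nu_n\|x\|_p^2$. As $\bv_r^{(n)}\perp\ba_r^{(n)}$, the vector of column norms in mode $n$ differs from $(1,\dots,1)$ by $O(\nu_n\|x\|_p^2)$. So normalization contributes $O(\|x\|_p^2)$, and so does $\log(1+\alpha)-\alpha$.
\end{proof}

\begin{lemma}[Nearby points]\label{lem:near}
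There is $c_0\in(0,1/8)$, depending only on $N$, such that the following holds whenever $D=D(p,q)\le c_0$. Put $\Delta=\tT(q)-\tT(p)$.
\begin{enumerate}
\item[(a)] There is a step $z$ at $p$ with
\[
\|z-(\theta(q)-\theta(p))\|_p\le CD^2\le D/2,\qquad\|\Delta-J_pz\|\le CD\|\Delta\|\le\|\Delta\|/2 .
\]
In particular $D\le4\|\Delta\|/s(p)$.
\item[(b)] Corresponding singular values of $J_p$ and $J_q$ agree within a factor $2$. There is a linear map $S$ on tensors with $\|S-\mathrm{Id}\|\le CD$ that maps the range of $J_p$ onto the range of $J_q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $y=\theta(q)-\theta(p)$ and let $\Pi$ be the orthogonal projector onto the steps at $p$. For unit vectors, $\ba^T(\ba'-\ba)=-\|\ba'-\ba\|^2/2$, so $\|y-\Pi y\|_p\le D^2$. By (\ref{eq:retr}), the continuous map
\[
z\mapsto z+\Pi\big(\theta(q)-\theta(p\oplus_\infty z)\big)=\Pi y+O(\|z\|_p^2)
\]
sends the ball of steps of radius $2D$ into itself. By Brouwer's theorem it has a fixed point $z=y+O(D^2)$. A unit vector near $\ba$ is determined by its projection onto $\ba^\perp$, so $p\oplus_\infty z=q$. Now (\ref{eq:cone}) gives $\|\Delta-J_pz\|\le CD\|J_pz\|$, and the claims follow for small $c_0$.

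(b) Mark the data of $q$ by primes. The matrix $\bS_n=\bI+(\bA'^{(n)}-\bA^{(n)})\bA^{(n)\dagger}$ maps $\bA^{(n)}$ to $\bA'^{(n)}$, and $\|\bS_n-\bI\|\le D$. Let $S$ multiply by $\bS_n$ in each mode. Then $SJ_px=J_qx'$, where
\[
\bv_r'^{(n)}=\frac{\lambda_r}{\lambda_r'}\big(\bI-\ba_r'^{(n)}\ba_r'^{(n)T}\big)\bS_n\bv_r^{(n)},\qquad
\alpha_r'=\frac{\lambda_r}{\lambda_r'}\Big(\alpha_r+\sum_n\ba_r'^{(n)T}\bS_n\bv_r^{(n)}\Big).
\]
Since $\bv_r^{(n)}\perp\ba_r^{(n)}$, we have $\|x'-x\|_p\le CD\|x\|_p$. Thus $S$ and $x\mapsto x'$ are linear bijections that preserve norms up to $1+O(D)$.
\end{proof}

\subsection{The gain ratio}

\begin{lemma}\label{lem:gain}
There is $M\ge4$, depending only on $N$, such that an iteration with
\[
\max\{\sqrt\mu,\,s(p)\}\ge M\|\tR\|_*
\]
has $\rho\ge0.95$. Its step is then accepted and $\mu$ is divided by $3$.
\end{lemma}

\begin{proof}
Write $J=J_p$, $J_\mu^\dagger=(J^TJ+\mu I)^{-1}J^T$ and $t=\max\{\sqrt\mu,s(p)\}$. The step is $x=J_\mu^\dagger P_p\tR$, and we may assume $x\ne0$. The singular value decomposition gives $\|J_\mu^\dagger\|\le1/t$ and $\|JJ_\mu^\dagger\|\le1$. Hence
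\begin{equation}\label{eq:xv}
\|x\|_p\le\|\tR\|_*/t,\qquad\|Jx\|\le\|\tR\|_* .
\end{equation}
By the normal equations, the denominator $Q$ of $\rho$ equals $\|\tR\|^2-\|\tR-Jx\|^2$. Also $Q\ge t\|x\|_p\|Jx\|$.

The tensor $\tW=\tT(p')-\tT(p)-Jx$ has rank at most $(N+2)R\le2NR$. By (\ref{eq:cone}) and (\ref{eq:xv}),
\[
|\rho-1|\,Q=\big|2\langle\tR-Jx,\tW\rangle-\|\tW\|^2\big|\le C\|\tR\|_*\|x\|_p\|Jx\|\le(C/M)\,Q .
\]
Take $M$ large, and note that $1-0.9^3<1/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The constant $c$ is chosen last. Put
\[
\zeta=c/d,\quad t_k=3^{-k/2}\sqrt{\mu_0},\quad\Delta_k=\tT(p_\star)-\tT(p_k),\quad D_k=D(p_k,p_\star).
\]
Let $k_1$ be the first index with $\zeta t_{k_1}\le\sqrt c\,s$. Within iteration $k$, write $J=J_{p_k}$, let $x$ be the computed step, and measure steps in the norm at $p_k$. We use the following identity twice. If $P_{p_k}\tR=Jz+h$ for a step $z$ and a tensor $h$, then
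\begin{equation}\label{eq:zx}
z-x=\mu_k(J^TJ+\mu_kI)^{-1}z-J_{\mu_k}^\dagger h .
\end{equation}

\emph{Stage 1: the residual decreases while the factors stay close.}
Let $\beta_k=\|\Delta_k\|/t_k$ and $\eta_k=\delta/t_k$. For $k<k_1$ we have $\eta_k\le\sqrt c\,\zeta$, and so $\sum_{k<k_1}\eta_k\le3\sqrt c\,\zeta$. We show by induction that, for $k\le k_1$,
\begin{equation}\label{eq:ind}
\mu_k=t_k^2,\qquad D_k\le2\zeta,\qquad\beta_k\le10\zeta .
\end{equation}
For $k=0$ this follows from Lemma~\ref{lem:near}(a) and $\|J_{p_0}\|\le t_0$.

Assume (\ref{eq:ind}) up to some $k<k_1$. Then $\|\tR\|_*\le(\beta_k+\eta_k)t_k\le11\zeta t_k$. By Lemma~\ref{lem:gain} the step is accepted and $\mu_{k+1}=t_{k+1}^2$. By (\ref{eq:xv}),
\[
\|x\|\le\beta_k+\eta_k\le11\zeta,\qquad\|Jx\|\le(\beta_k+\eta_k)t_k .
\]
Let $z$ be given by Lemma~\ref{lem:near}(a) for the pair $(p_k,p_\star)$. Then $\|z\|\le3\zeta$, and (\ref{eq:zx}) holds with $\|h\|\le(C\zeta\beta_k+\eta_k)t_k$. Put
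\[
\varphi_k=\max_\sigma\frac{\sigma t_k}{\sigma^2+t_k^2}\le\frac12,
\]
where $\sigma$ runs over the singular values of $J$. From (\ref{eq:zx}),
\begin{equation}\label{eq:two}
\|z-x\|\le\|z\|+C\zeta\beta_k+\eta_k,\qquad\|J(z-x)\|\le3\zeta\varphi_kt_k+\|h\| .
\end{equation}
We have $\Delta_{k+1}=(\Delta_k-Jz)+J(z-x)-\tW$, and $\|\tW\|\le C\zeta(\beta_k+\eta_k)t_k$ by (\ref{eq:cone}). Dividing by $t_{k+1}=t_k/\sqrt3$ gives, for small $c$,
\begin{equation}\label{eq:beta}
\beta_{k+1}\le\tfrac12\beta_k+6\zeta\varphi_k+4\eta_k\le10\zeta .
\end{equation}

It remains to bound $D_{k+1}$. For $j\le k$, Lemma~\ref{lem:near}(b) places every singular value of $J_{p_j}$ within a factor $4$ of one of $d$ fixed numbers $2^i$. Hence $\varphi_j\le4\sum_i\min\{2^i/t_j,\,t_j/2^i\}$. The $t_j$ form a geometric sequence, so $\sum_{j\le k}\varphi_j\le Cd$. Summing (\ref{eq:beta}) yields
\begin{equation}\label{eq:sum}
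\sum_{j\le k}\beta_j\le C\zeta d=Cc .
\end{equation}
Let $y=\theta(p_\star)-\theta(p_k)$, so that $\|y\|=D_k$ and $\|z-y\|\le C\zeta^2$. By (\ref{eq:two}),
\[
\|y-x\|^2-\|y\|^2=\|z-x\|^2-\|z\|^2+2\langle z-y,x\rangle\le C\zeta^2\beta_k+C\zeta\eta_k .
\]
By (\ref{eq:retr}) and the comparison of norms, $D_{k+1}\le(1+C\|x\|)(\|y-x\|+C\|x\|^2)$. Therefore
\[
D_{k+1}^2\le D_k^2+C\zeta^2\beta_k+C\zeta\eta_k .
\]
Summing and using (\ref{eq:sum}), we get $D_{k+1}^2\le\zeta^2(1+C\sqrt c)\le4\zeta^2$. This proves (\ref{eq:ind}).

\emph{Stage 2: the iterates cannot leave.}
Put $b=\|\Delta_{k_1}\|+2\delta\le12\sqrt c\,s$. We claim that, for all $k\ge k_1$,
\[
\mu_k=t_k^2,\qquad\|\Delta_k\|\le b,\qquad D_k\le8b/s,\qquad s(p_k)\ge s/2 .
\]
At $k_1$ this follows from Lemma~\ref{lem:near}. If it holds at $k$, then $s(p_k)\ge M(b+\delta)$, so Lemma~\ref{lem:gain} applies. By (\ref{eq:xv}) and (\ref{eq:retr}), $D_{k+1}\le C\sqrt c\le c_0$. The residual never increases, and $|\langle\tE,\Delta_j\rangle|\le\delta\|\Delta_j\|$. Thus
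\[
\|\Delta_{k+1}\|^2-2\delta\|\Delta_{k+1}\|\le\|\Delta_{k_1}\|^2+2\delta\|\Delta_{k_1}\|,
\]
which gives $\|\Delta_{k+1}\|\le b$. Lemma~\ref{lem:near} gives the remaining two bounds.

\emph{Stage 3: convergence.}
Let $\hat p$ minimize $\|\tY-\tT(q)\|$ on the compact set $U=\{q:D(p_\star,q)\le c_0\}$. Comparison with $p_\star$ gives $\|\tT(\hat p)-\tT(p_\star)\|\le2\delta$. Hence $D(p_\star,\hat p)\le8\delta/s$, and $\hat p$ is interior to $U$. So $\hat\tE=\tY-\tT(\hat p)$ is orthogonal to the range of $J_{\hat p}$, and $\|\hat\tE\|_*\le3\delta$.

Suppose $D(p,\hat p)\le c_0$, and take $S$ from Lemma~\ref{lem:near}(b). For $\tZ$ in the range of $J_p$ we have $\langle\hat\tE,\tZ\rangle=\langle\hat\tE,\tZ-S\tZ\rangle$, and $\tZ-S\tZ$ has rank at most $2NR$. Consequently
\begin{equation}\label{eq:PE}
\|P_p\hat\tE\|\le C\delta\,D(p,\hat p).
\end{equation}

For $k\ge k_1$ let $e_k=\|\tT(\hat p)-\tT(p_k)\|\le C\sqrt c\,s$. Since $D(p_k,\hat p)\le C\sqrt c$, Lemma~\ref{lem:near}(a) applies to $(p_k,\hat p)$. It gives $D(p_k,\hat p)\le8e_k/s$ and a step $z$ with $\|Jz\|\le2e_k$. By (\ref{eq:PE}), identity (\ref{eq:zx}) holds with $\|h\|\le C(e_k+\delta)e_k/s$. Hence
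\[
\|J(z-x)\|\le(4\mu_k/s^2)\|Jz\|+\|h\| .
\]
Also $\|Jx\|\le Ce_k$ and $\|x\|\le Ce_k/s$, so $\|\tW\|\le Ce_k^2/s$. Altogether
\[
e_{k+1}\le C\Big(\frac{\mu_k}{s^2}+\frac{e_k+\delta}{s}\Big)e_k .
\]
Since $\sqrt{\mu_0}\le2\kappa s$, after $O(\log2\kappa)$ iterations we have $k\ge k_1$ and $\mu_k\le cs^2$. From then on $e_{k+1}\le e_k/2$. This proves (a). The argument applies to every minimizer on $U$, so that minimizer is unique.

For (b), apply Lemma~\ref{lem:near}(a) and (\ref{eq:PE}) to $(p_\star,\hat p)$. They give a step $z=\theta(\hat p)-\theta(p_\star)+O(\delta^2/s^2)$ with
\[
P_{p_\star}\tE=P_{p_\star}\hat\tE+P_{p_\star}\big(\tT(\hat p)-\tT(p_\star)\big)=J_{p_\star}z+O(\delta^2/s).
\]
Now apply $J_{p_\star}^\dagger$.

For (c), any $\tT'$ of rank at most $R$ with $\|\tY-\tT'\|\le\|\tE\|$ satisfies $\|\tT'-\tT(p_\star)\|\le2\delta$. By Theorem~\ref{thm:rigid} below, $\tT'=\tT(q)$ for some $q\in U$. The minimizer on $U$ is unique, and (c) follows. \endproof

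\subsection{Damping parameter and arbitrary starting points}

Lemma~\ref{lem:gain} needs no assumption on the data. It therefore also gives a bound far from a solution.

\begin{theorem}\label{thm:any}
Let the tensor $\tY$ and the point $p_0$ be arbitrary, with residual $\tR_0$. Let $0<\gamma\le1$, $0<\varepsilon\le\|\tR_0\|$, and
\[
L=\log\frac{2\max\{\mu_0,\|\tR_0\|^2\}}{\min\{\mu_0,\varepsilon^2\}} .
\]
Within $C\gamma^{-2}L$ iterations, Algorithm 1 reaches a point $p$ at which either $\|\tR\|\le\varepsilon$ or
\begin{equation}\label{eq:stat}
\langle\tR,J_px\rangle\le\gamma\|\tR\|\big(\|J_px\|^2+\|\tR\|^2\|x\|_p^2\big)^{1/2}\quad\text{for all steps }x .
\end{equation}
\end{theorem}

\begin{proof}
Suppose that both conditions fail at $p_0,\dots,p_k$. We divide the first $k$ iterations into three classes.

First, let $\mu\le6M^2\|\tR\|^2$ and $\rho>1/4$. By the normal equations and the failure of (\ref{eq:stat}), the denominator of $\rho$ is at least
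\[
\max_{x\ne0}\frac{\langle\tR,J_px\rangle^2}{\|J_px\|^2+\mu\|x\|_p^2}\ge\frac{\gamma^2\|\tR\|^2}{6M^2}.
\]
So $\|\tR\|^2$ is multiplied by at most $1-\gamma^2/(24M^2)$. There are $O(\gamma^{-2}L)$ such iterations.

Second, let $\mu>6M^2\|\tR\|^2$. By Lemma~\ref{lem:gain}, the update of $\mu$ lowers $\Phi=\max\{0,\log(\mu/(2M^2\|\tR\|^2))\}$ by $\log3$. No update of $\mu$ raises $\Phi$, because $\mu$ increases only when $\mu<M^2\|\tR\|^2$, and then by a factor of at most $2$. Initially $\Phi\le L$, and the decreases of the residual raise it by at most $L$ in total. There are $O(L)$ such iterations.

Each remaining iteration multiplies $\mu$ by at least $9/8$. Those of the first two classes divide it by at most $3$, and always $\mu\le\max\{\mu_0,2M^2\|\tR_0\|^2\}$. So there are $O(\gamma^{-2}L)$ remaining iterations.
\end{proof}

Condition (\ref{eq:stat}) implies $\|P_p\tR\|\le\gamma(1+\|\tR\|^2/s(p)^2)^{1/2}\|\tR\|$. Wherever $\|\tR\|=O(s(p))$, as in the valley of Section~\ref{sec:ex}, it says that the residual is nearly orthogonal to the tangent space.

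\subsection{Comparison of complexity with fLM}

The linear system in Step 1 keeps the structure (\ref{eq:H}). Split $\alpha_r=\sum_n\alpha_r^{(n)}$, and take as unknowns the unconstrained vectors $\bw_r^{(n)}=\lambda_r(\bv_r^{(n)}+\alpha_r^{(n)}\ba_r^{(n)})$. Then $J_px$ is the usual CP Jacobian at the normalized factors, applied to these vectors. The positive definite form
\[
\sum_{n,r}\lambda_r^{-2}\Big(\nu_n^{-2}\|\bw_r^{(n)}\|^2+(N-\nu_n^{-2})\big(\ba_r^{(n)T}\bw_r^{(n)}\big)^2\Big)
\]
has minimum $\|x\|_p^2$ over all splittings of $\alpha$. Hence Step 1 solves a positive definite system with matrix $\bG_\mu+\bZ\bK_\mu\bZ^T$, where
\begin{align*}
\bG_\mu&=\blkdiag\big((\Gamma^{(n)}+\mu\nu_n^{-2}\Lambda^{-2})\otimes\bI_{I_n}\big),\\
\bK_\mu&=\bK+\mu\blkdiag\big((N-\nu_n^{-2})\diag(\operatorname{vec}\Lambda^{-2})\big).
\end{align*}
As in \cite{PTC}, its inverse is
\[
\bG_\mu^{-1}-\bG_\mu^{-1}\bZ\bK_\mu\big(\bI_{NR^2}+\bZ^T\bG_\mu^{-1}\bZ\bK_\mu\big)^{-1}\bZ^T\bG_\mu^{-1}.
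\]
Including the gradient, Step 1 costs $O(NR\prod_nI_n+R^2\sum_nI_n+N^3R^6)$ operations, the same as fLM.

Because $\|J_px\|\ge s(p)\|x\|_p$, Step 2 uses $m\le2+\log_4\kappa(p)$ terms. After factoring out $\bV^{(n)}$, each term costs one $R\times R$ product per mode. So the extra work is $O(NR^3\log2\kappa(p))$ operations and the smallest eigenvalues of $N$ Gram matrices. It does not involve the data.

\section{Global optimality and initialization}\label{sec:glob}

The next theorem excludes distant decompositions, including those with diverging components. Its proof, in Appendix~\ref{app:rigid}, does not use Section~\ref{sec:main}.

\begin{theorem}\label{thm:rigid}
Let $p$ be a point and let $0<\nu\le\min_n\nu_n$. Let $\tT'$ be a sum of $R$ outer products with
\[
\epsilon=\frac{\|\tT'-\tT(p)\|}{\lambda_{\min}\nu^3}\le c .
\]
After reordering and normalization, its terms form a point $q$ with $\|\log\lambda(q)-\log\lambda(p)\|\le C\epsilon$ and $\|\bA^{(n)}(q)-\bA^{(n)}(p)\|_F\le C\epsilon\nu$ for all $n$. In particular $D(p,q)\le C\epsilon$.
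\end{theorem}

The generalized eigenvalue method gives factors of the form $\bA^{(n)}(\bI+\text{small})$, which need not be close in the distance $D$. We therefore first remove the collinearity by a change of basis, and then restore it gradually.

\begin{theorem}[No starting point]\label{thm:init}
There are $c>0$, depending only on $N$, and an absolute constant $C_0$ with the following property. Let $\tY=\tT(p_\star)+\tE$ with
\[
\|\tE\|\le c\,\lambda_{\min}\nu^3R^{-C_0},
\]
and let $R$ and a number $L\ge\log(2R\lambda_{\max}/(\lambda_{\min}\nu))$ be given. With probability at least $0.9$, a randomized procedure computes the best rank-$R$ approximation of $\tY$ to the accuracy $\varepsilon$ of Theorem~\ref{thm:main}(a). It uses singular value decompositions, one $R\times R$ generalized eigenvalue problem, and $O(L^2+\log(1/\varepsilon))$ iterations of Algorithm 1.
\end{theorem}

The procedure and the proof are in Appendix~\ref{app:init}.

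\section{A swamp and the effects of noise}\label{sec:ex}

Let $R\ge3$ and $0<\omega\le1$. Let $\bu,\ve_1,\dots,\ve_R$ be orthonormal, and take the columns $\bu+\omega\ve_r$ in every mode. After normalization the weights are of order $1$ and $\nu=\omega/\sqrt{1+\omega^2}$.

Let $\bX$ be skew-symmetric, supported on the span of $\ve_1,\ve_2,\ve_3$, and such that $\bX(\ve_1+\ve_2+\ve_3)=0$. Replacing $\ve_r$ by $e^{\bX}\ve_r$ preserves $\sum_r\ve_r$ and $\sum_r\ve_r\circ\ve_r$. It therefore preserves all terms of the tensor of degree at most two in $\omega$, and changes the tensor by $O(\omega^3\|\bX\|)$. This has two consequences.

\emph{The noise level is optimal.} A rotation by $60^\circ$ moves three columns to a distance of order $\nu$ from all the original columns, and changes the tensor by $O(\nu^3)$. At noise level $C\lambda_{\min}\nu^3$, no method can therefore locate the components to a small fraction of their separation. Small rotations show that $s$ is of order $s_0$ here.

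\emph{The curved step is needed for (\ref{eq:cone}).} The step $x$ tangent to this rotation has $\|x\|_p$ of order $\|\bX\|$, and $\|J_px\|=O(\omega^3\|\bX\|)$. The straight update replaces $\ve_r$ by $(\bI+\bX)\ve_r$, and changes each block of degree two by $\omega^2\bX\bX^T$. For that update the constant in (\ref{eq:cone}) is at least of order $1/\nu$.

In this example, and in the benchmark of \cite{PTC}, the weights and Gram matrices are invariant under permutations of the last $R-1$ components. Then $d\le C$ (Appendix~\ref{app:s}), so the radius in Theorem~\ref{thm:main} depends on neither $R$ nor $\nu$.

Finally, let $\tE$ have independent $N(0,\sigma^2)$ entries. Unit tensors of multilinear rank at most $m$ have an $\epsilon$-net of size $(3(N+1)/\epsilon)^{m^N+m\sum_nI_n}$ \cite{RSS}. Dudley's entropy bound with $m=2NR$ gives
\[
\mathbb E\,\|\tE\|_*\le C\sigma\Big(R^N+R\sum_nI_n\Big)^{1/2}.
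\]
So for large tensors Theorem~\ref{thm:main} allows noise whose Frobenius norm is far above $s$. The leading error term $J_{p_\star}^\dagger\tE$ in part (b) has covariance $\sigma^2(J_{p_\star}^TJ_{p_\star})^{-1}$, which is the Cram\'er-Rao bound. The remainder is of second order in $\delta/s$, uniformly in the collinearity.

\section{Conclusions}\label{sec:con}

With the update (\ref{eq:upd}) and rescaled damping, the relative accuracy of the Gauss-Newton model no longer depends on the collinearity or the magnitudes of the components. Under the assumptions of Theorem~\ref{thm:main}, both enter the iteration count only through a logarithm, and the fast inversion of \cite{PTC} still applies. The construction needs a left inverse of every factor, so it does not cover exactly dependent columns or $R>\min_nI_n$. We have not proved convergence to a global minimum from arbitrary starting points, and we report no numerical experiments.

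\appendix

\section{Proof of Lemma~\ref{lem:s}}\label{app:s}

The $N+1$ terms of $J_px$ that belong to one component are mutually orthogonal. The Cauchy-Schwarz inequality then gives $\|J_px\|\le\|\lambda\|\,\|x\|_p$.

We use Schur's inequalities. For positive semidefinite $\bB,\bC$, the eigenvalues of $\bB\circledast\bC$ lie between $\lambda_{\min}(\bB)\min_r\bC_{rr}$ and $\lambda_{\max}(\bB)\max_r\bC_{rr}$.

Let $\tilde\ba_r^{(n)}$ be the $r$th row of $\bA^{(n)\dagger}$. Fix a mode $n$. Contract $J_px$ with $\tilde\ba_r^{(k)}$ in two other modes, and with $\ba_r^{(k)}$ in the remaining modes $k\ne n$. Every component other than the $r$th is annihilated. The result is $\lambda_r\bv_r^{(n)}$ plus a multiple of $\ba_r^{(n)}$. The Khatri-Rao matrix that performs these $R$ contractions has norm at most $\nu^{-2}$. Hence
\[
\|\bV^{(n)}\|_F\le\|J_px\|/(\lambda_{\min}\nu^2).
\]
Contracting with $\tilde\ba_r^{(1)}$, $\tilde\ba_r^{(2)}$ and $\ba_r^{(k)}$, $k\ge3$, gives $\lambda_r(\alpha_r+\tilde\ba_r^{(1)}\bv_r^{(1)}+\tilde\ba_r^{(2)}\bv_r^{(2)})$. Hence $\|\alpha\|\le3\|J_px\|/(\lambda_{\min}\nu^3)$, and $s\ge s_0$.

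The bound $d\le2+\log_2\kappa$ is immediate. For the other bound, split each $\bV^{(n)}$ into $\bA^{(n)}\bF^{(n)}$ and a part orthogonal to the range of $\bA^{(n)}$. This block-diagonalizes $J_p^TJ_p$. The block for $(\alpha;\bF^{(1)},\dots,\bF^{(N)})$ has size $R+NR(R-1)$. The orthogonal part in mode $n$ contributes only eigenvalues of $\nu_n^2\Lambda\Gamma^{(n)}\Lambda$. So there are at most $NR^2+R$ distinct singular values.

In the symmetric case of Section~\ref{sec:ex}, the first block and the matrices $\Lambda\Gamma^{(n)}\Lambda$ commute with the permutations. Their spectral projectors are linearly independent elements of the respective commutants. These commutants have dimension bounded in terms of $N$, because the number of orbits on quadruples of indices is bounded. Hence $d\le C$.

\section{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}

\begin{lemma}\label{lem:unit}
Let $\mathcal I=\sum_r\ve_r\circ\ve_r\circ\ve_r\in\mathbb R^{R\times R\times R}$ and $\|\tE\|\le\epsilon\le c$. If $\mathcal I+\tE$ has $R\times R$ factors $\bX_1,\bX_2,\bX_3$, then after reordering and rescaling $\|\bX_j-\bI\|_F\le C\epsilon$ for $j=1,2,3$.
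\end{lemma}

\begin{proof}
All unfoldings have rank $R$, so the $\bX_j$ are invertible. Let $\xi$ be a column of $\bX_1^{-T}$, and let $\tE(\xi)$ denote contraction in the first mode. The matrix $\mathbf M=\diag(\xi)+\tE(\xi)$ has rank one. By the Eckart-Young theorem, after rescaling we have $\xi_i=1$ and $\|\xi-\ve_i\|\le2\epsilon$ for some $i$. The vanishing of $2\times2$ minors gives
\[
\xi_j=-\tE(\xi)_{jj}+\frac{\tE(\xi)_{ji}\,\tE(\xi)_{ij}}{1+\tE(\xi)_{ii}},\qquad j\ne i .
\]
The vector of right sides has Lipschitz constant $O(\epsilon)$ on $\|\xi\|\le2$. So there is at most one such $\xi$ for each $i$, and each $i$ occurs for exactly one column. Order the columns accordingly.

Put $\epsilon_i=\|\tE(\ve_i)\|_F$, so that $\sum_i\epsilon_i^2\le\epsilon^2$. The same equations give $\|\xi-\ve_i\|\le2\|\tE(\xi)\|_F\le2\epsilon_i+2\epsilon\|\xi-\ve_i\|$. Thus $\xi=\ve_i+O(\epsilon_i)$ and $\mathbf M=\ve_i\ve_i^T+O(\epsilon_i)$. Scale $\bX_2,\bX_3$ to have unit diagonal. Their $i$th columns are then the $i$th column and row of $\mathbf M$ divided by $\mathbf M_{ii}$, and $\bX_1^T\xi=\mathbf M_{ii}\ve_i$. Summing squares over $i$ gives the three bounds.
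\end{proof}

Write $\tT'=\sum_r\bb_r^{(1)}\circ\cdots\circ\bb_r^{(N)}$ and choose two modes $m,l$. Merge the other modes into one, with factors $\bC$ for $p$ and $\bC'$ for $\tT'$. The matrix $\bC$ has unit columns, and $\sigma_{\min}(\bC)\ge\nu$ by Schur's inequality.

Multiplication by $\bA^{(m)\dagger}$, $\bA^{(l)\dagger}$ and $\Lambda^{-1}\bC^\dagger$ sends $\tT(p)$ to $\mathcal I$, and $\tT'$ to within $\epsilon$ of it. By Lemma~\ref{lem:unit}, after reordering and rescaling, $\bX_1=\bA^{(m)\dagger}\bB^{(m)}$ and $\bX_2=\bA^{(l)\dagger}\bB^{(l)}$ are within $C\epsilon$ of $\bI$ in Frobenius norm.

Contract $\tT'-\tT(p)$ with the $r$th row of $\bX_1^{-1}\bA^{(m)\dagger}$ in mode $m$, and with the $r$th row of $\bA^{(l)\dagger}$ in mode $l$. The result is exactly
\[
(\bX_2)_{rr}\,\bc_r'-(\bX_1^{-1})_{rr}\,\lambda_r\bc_r .
\]
These $R$ contractions together have norm at most $2\nu^{-2}$. Hence
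\begin{equation}\label{eq:cr}
\bc_r'=\gamma_r\lambda_r(\bc_r+\boldsymbol f_r),\qquad
\sum_r(\gamma_r-1)^2\le C\epsilon^2,\qquad\sum_r\|\boldsymbol f_r\|^2\le C\epsilon^2\nu^2 .
\end{equation}
The cosine between two Kronecker products is the product of the cosines. So in every mode $n\ne m,l$, the lines of $\bb_r^{(n)}$ and $\ba_r^{(n)}$ make an angle $O(\|\boldsymbol f_r\|)$.

The choices $(m,l)=(1,2),(2,3),(1,3)$ cover all modes. They give the same ordering. Indeed, if $\bb_r^{(1)}$ is within angle $C\epsilon\nu$ of the line of $\ba_i^{(1)}$, then $\bA^{(1)\dagger}\bb_r^{(1)}$ is within angle $C\epsilon$ of the line of $\ve_i$, and likewise in mode 2. This proves the bound on the factors.

In the scaling for $(m,l)=(1,2)$, that bound and the diagonals of $\bX_1,\bX_2$ show that the vectors of column norms of $\bB^{(1)}$ and $\bB^{(2)}$ are within $C\epsilon$ of $(1,\dots,1)$, and that these columns have the correct signs. Together with (\ref{eq:cr}), this proves the bound on the weights.

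\section{Proof of Theorem~\ref{thm:init}}\label{app:init}

Put $\epsilon=cR^{-C_0}$ and $\tau=\epsilon\lambda_{\min}\nu^3$. We write $O_R(\cdot)$ for bounds that hide a fixed power of $R$, and choose $C_0$ last. Merge modes $3,\dots,N$. This gives a third-order problem whose factors $\bA,\bB,\bC$ have unit columns and smallest singular values at least $\nu$.

\emph{Compression.} In each mode, project onto the $R$ leading left singular vectors of the unfolding of $\tY$. Each projection changes $\tT(p_\star)$ by at most $2\tau$. Contracting with rows of the other two pseudo-inverses shows that it changes the corresponding factor by at most $2\epsilon\nu$. Up to constant factors in $\lambda$ and $\nu$, we may thus assume that the tensor has size $R\times R\times R$.

\emph{A pencil.} As in \cite{LRA}, contract the third mode with independent standard Gaussian vectors $g,g'$. Let $\pi_r=(\bc_r^Tg,\bc_r^Tg')$. For $r\ne r'$, the determinant $\det(\pi_r,\pi_{r'})$ is distributed as $\sin\angle(\bc_r,\bc_{r'})$ times a $2\times2$ Gaussian determinant, which has bounded density. So with probability at least $0.9$, all of
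\[
\|g\|,\qquad\|g'\|,\qquad1/\|\pi_r\|,\qquad\nu/|\det(\pi_r,\pi_{r'})|
\]
are $O_R(1)$. Multiply the two slices by $\Lambda^{-1}\bA^{-1}$ on the left and $\bB^{-T}$ on the right. We obtain the diagonal pencil with entries $\pi_r$, plus a perturbation whose $i$th row is $O_R(\epsilon\nu\lambda_{\min}/\lambda_i)$.

The eigenvalues of the diagonal pencil are separated by $\nu/O_R(1)$ in the chordal metric. By Gershgorin's theorem for pencils \cite{SS}, the perturbed pencil has exactly one eigenvalue within $O_R(\epsilon\nu)$ of each. These eigenvalues are real, by conjugation symmetry. Scale the $r$th right eigenvector so that its largest entry is $1$. For $i\ne r$, the $i$th row of the eigenvalue equation bounds its $i$th entry by $O_R(\epsilon\lambda_{\min}/\lambda_i)$. Exchanging the first two modes gives the same for left eigenvectors.

So the eigenvectors $\xi_r,\upsilon_r$ of the original pencil can be scaled so that $\bA^T\xi_r$ and $\bB^T\upsilon_r$ have $r$th entry $1$, and $i$th entry $O_R(\epsilon\lambda_{\min}/\lambda_i)$ for $i\ne r$. Take $[\xi_1,\dots,\xi_R]^{-T}$ and $[\upsilon_1,\dots,\upsilon_R]^{-T}$ as the first two factors. Take the contractions of $\tY$ with $\xi_r,\upsilon_r$ as the columns of the third. These columns equal $\lambda_r\bC(\ve_r+O_R(\epsilon))$, and the scales of the eigenvectors cancel in each rank-one term. Up to order and signs, we obtain a point $\tilde p$ with
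\[
\tilde\bA^{(n)}=\bA^{(n)}(\bI+O_R(\epsilon)),\qquad\tilde\lambda_r=\lambda_r(1+O_R(\epsilon)).
\]

\emph{Continuation.} For $t>0$ let $\bW_{n,t}=\min\{\bI,\,t(\tilde\bA^{(n)}\tilde\bA^{(n)T})^{-1/2}\}$, where the minimum is taken eigenvalue by eigenvalue. Start at $t=\nu(\tilde p)$, and double $t$ until $t\ge\sqrt R$, at which point $\bW_{n,t}=\bI$. This takes $O(L)$ stages.

At stage $t$, multiply the data by $\bW_{n,t}$ in each mode, and let $p^t$ be the correspondingly transformed true point. The noise still has norm at most $\tau$. The matrix $\bW_{n,t}\bA^{(n)}$ has column norms between $t/(2\sqrt R)$ and $2t$, and smallest singular value at least $\nu/C$. Hence
\[
s_0(p^t)\ge\lambda_{\min}\nu^3/(CR^{3/2}),\qquad\log\kappa(p^t)=O(L),\qquad d(p^t)\le4R^2 .
\]

At the first stage the transformed $\tilde p$ has orthonormal factors, and is at distance $O_R(\epsilon)$ from $p^t$. So Theorem~\ref{thm:main} applies, and $O(L)$ iterations give a tensor within $3\tau$ of $\tT(p^t)$. Passing to the next stage multiplies this error by at most $8$. By Theorem~\ref{thm:rigid}, the transferred point is at distance $O_R(\epsilon)$ from $p^{2t}$, up to order and signs. Theorem~\ref{thm:main} applies again, and so on through all stages.

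\emph{Return to the original tensor.} Undoing the compression gives a third-order decomposition within $C\tau$ of $\tT(p_\star)$. By Theorem~\ref{thm:rigid}, its factors have error $O(\epsilon\nu)$, and the logarithms of its weights have error $O(\epsilon)$. If $N>3$, reshape each column of the third factor and take the leading left singular vector of each unfolding. Choose the signs so that the product of these vectors has positive inner product with the column. This increases the errors by at most a constant factor.

The resulting point is at distance $O(\epsilon)$ from $p_\star$, up to order and signs. Parts (a) and (c) of Theorem~\ref{thm:main} complete the proof.

\begin{thebibliography}{99}

\bibitem{AGJ} {\sc A.~Anandkumar, R.~Ge, and M.~Janzamin}, {\em Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates}, arXiv:1402.5180, 2014.

\bibitem{BW} {\sc D.~M. Bates and D.~G. Watts}, {\em Relative curvature measures of nonlinearity}, J. Roy. Statist. Soc. Ser. B, 42 (1980).

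\bibitem{BCMV} {\sc A.~Bhaskara, M.~Charikar, A.~Moitra, and A.~Vijayaraghavan}, {\em Smoothed analysis of tensor decompositions}, in Proc. STOC, 2014.

\bibitem{BV} {\sc P.~Breiding and N.~Vannieuwenhoven}, {\em Convergence analysis of Riemannian Gauss-Newton methods and its connection with the geometric condition number}, Appl. Math. Lett., 78 (2018).

\bibitem{CL} {\sc J.-F. Cardoso and B.~H. Laheld}, {\em Equivariant adaptive source separation}, IEEE Trans. Signal Process., 44 (1996).

\bibitem{CLA} {\sc P.~Comon, X.~Luciani, and A.~L.~F. de~Almeida}, {\em Tensor decompositions, alternating least squares and other tales}, J. Chemometrics, 23 (2009).

\bibitem{EDL} {\sc E.~Evert and L.~De~Lathauwer}, {\em Guarantees for existence of a best canonical polyadic approximation of a noisy low-rank tensor}, arXiv:2112.08283, 2021.

\bibitem{Hanke} {\sc M.~Hanke}, {\em A regularizing Levenberg-Marquardt scheme, with applications to inverse groundwater filtration problems}, Inverse Problems, 13 (1997).

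\bibitem{Jac} {\sc S.~Jacobsson}, {\em A homogeneous geometry of low-rank tensors}, preprint, 2025.

\bibitem{LRA} {\sc S.~E. Leurgans, R.~T. Ross, and R.~B. Abel}, {\em A decomposition for three-way arrays}, SIAM J. Matrix Anal. Appl., 14 (1993).

\bibitem{MB} {\sc B.~C. Mitchell and D.~S. Burdick}, {\em Slowly converging PARAFAC sequences: Swamps and two-factor degeneracies}, J. Chemometrics, 8 (1994).

\bibitem{Nielsen} {\sc H.~B. Nielsen}, {\em Damping parameter in Marquardt's method}, tech. report, Technical University of Denmark, 1999.

\bibitem{Paatero} {\sc P.~Paatero}, {\em A weighted non-negative least squares algorithm for three-way PARAFAC factor analysis}, Chemometrics Intell. Lab. Systems, 38 (1997).

\bibitem{PTC} {\sc A.-H. Phan, P.~Tichavsk\'y, and A.~Cichocki}, {\em Low complexity damped Gauss-Newton algorithms for CANDECOMP/PARAFAC}, arXiv:1205.2584, 2012.

\bibitem{RSS} {\sc H.~Rauhut, R.~Schneider, and \v{Z}.~Stojanac}, {\em Low rank tensor recovery via iterative hard thresholding}, Linear Algebra Appl., 523 (2017).

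\bibitem{SMYS} {\sc N.~Singh, L.~Ma, H.~Yang, and E.~Solomonik}, {\em Comparison of accuracy and scalability of Gauss-Newton and alternating least squares for CP decomposition}, arXiv:1910.12331, 2019.

\bibitem{SVD} {\sc L.~Sorber, M.~Van~Barel, and L.~De~Lathauwer}, {\em Optimization-based algorithms for tensor decompositions: Canonical polyadic decomposition, decomposition in rank-$(L_r,L_r,1)$ terms, and a new generalization}, SIAM J. Optim., 23 (2013).

\bibitem{SS} {\sc G.~W. Stewart and J.-G. Sun}, {\em Matrix Perturbation Theory}, Academic Press, 1990, Chapter VI.

\bibitem{TS} {\sc M.~K. Transtrum and J.~P. Sethna}, {\em Improvements to the Levenberg-Marquardt algorithm for nonlinear least-squares minimization}, arXiv:1201.5885, 2012.

\bibitem{TBAG} {\sc D.~Tuller, G.~Ballard, H.~Al~Daas, and N.~I.~M. Gould}, {\em Newton's method for CP decomposition}, arXiv:2611.21814, 2026.

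\end{thebibliography}
\end{document}
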